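\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\party}[1]{\mathsf{P}_{#1}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vX}{\bm{X}}

\begin{document}
\title{A Counting Proof of the Randomness Requirements for Binary Three-Secret Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In three-secret sharing, a dealer holds a triple of secrets from a known domain and prepares three shares, each pair of which discloses its own secret and nothing further. Anilkumar, Rajesh, Narayanan, Prabhakaran and Prabhakaran found the least randomness the dealer needs, under perfect security, for every domain of binary triples. We give a short elementary proof of their characterization. All its lower bounds come from one inequality, obtained by counting the cells of a table by rows and by columns. The same inequality shows that sharing many binary triples together saves no randomness, except possibly for one four-point domain and its symmetric images. For perfect security, this settles one of the two cases they left open.
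\end{abstract}

\section{Introduction}\label{sec:intro}
This paper concerns three-secret sharing (3SS). Three parties sit at the corners of a triangle, and a dealer writes a share on each side. The dealer's input is a triple $(x_1,x_2,x_3)$ from a public domain $\cS$. From the two sides next to it, party $i$ must recover $x_i$ and learn nothing else. The randomness complexity $\rho(\cS)$ is the number of random bits the dealer needs for this. The main result of Anilkumar et al.~\cite{ARNPP} is the value of $\rho(\cS)$ for all $255$ non-empty $\cS\subseteq\{0,1\}^3$; it is always $0$, $1$, $2$, $\log 6$ or $3$. Our contribution is a simpler proof of this result.

Randomness in multi-secret sharing was studied earlier through entropy bounds~\cite{BM99,Mas06}. Data, Prabhakaran and Prabhakaran~\cite{DPP} considered correlated secrets on the triangle in connection with secure computation, and a reduction from 3SS gives a randomness lower bound for privately computing {\tt AND}~\cite{ANPP}. Recently, Marszalik~\cite{Mar26} classified the binary domains for four parties on a complete graph, and characterized when zero or one random bit suffices for binary secrets on any graph.

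The closest work is~\cite{ARNPP} itself, which contains the only proof of the full characterization that we know of. It first sorts the domains into $21$ families. Most of the lower bounds then come from an information-theoretic inequality, which rests on the secure data processing inequality for residual information~\cite{WW08} and is evaluated along limits of suitably chosen triples of distributions. For two families that inequality is not tight. There, six or eight distinct share triples are produced one at a time, and for the second family this takes four separate cases.

We replace all three lower bound arguments by a single count. Its two local steps have precedents. Claim~\ref{cl:same} is an instance of the observation, used in~\cite{DPP,Mar26}, that a share can depend only on what the secrets of its two holders have in common. Claim~\ref{cl:degree} uses the basic move of the combinatorial arguments in~\cite{ARNPP}, which is to fix one party's view and change the secrets. The simplification comes from making this move in \emph{every} row and column of one party's decoding table and then adding up. We never have to decide whether two share values found along the way coincide, which is what causes the branching in~\cite{ARNPP}.

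Section~\ref{sec:lb} proves the counting bound. Section~\ref{sec:binary} derives the characterization from it, using the schemes of~\cite{ARNPP} and four short cases in place of the $21$ families. These sections use no information theory and no outside results. Section~\ref{sec:discussion} treats product domains. The Appendix, which is not needed for the characterization, shows that the entropy bounds of~\cite{ARNPP} can be recovered as well.

\section{Problem Setup}\label{sec:setup}
We use the model of~\cite{ARNPP}. Logarithms are to base $2$.

\begin{definition}
Let $\cS\subseteq\cX_1\times\cX_2\times\cX_3$ be finite and non-empty. A dealer draws $R$ from a fixed, not necessarily uniform, distribution on a finite set $\cR$. On input $\vx=(x_1,x_2,x_3)\in\cS$, it computes shares $(W_{12},W_{23},W_{31})=\psi(\vx,R)$. The \emph{view} of party $\party{i}$ is the pair of shares that have $i$ as an index. This is a \emph{3SS scheme} for $\cS$ if the following hold for each $i$.\\
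{\bf Correctness.} There is a function of the view of $\party{i}$ which, for every $\vx\in\cS$, equals $x_i$ with probability $1$.\\
{\bf Privacy.} The distribution of the view of $\party{i}$ depends on $\vx\in\cS$ only through $x_i$.
\end{definition}

\begin{definition}
The \emph{randomness complexity} $\rho(\cS)$ is the minimum of $\log|\cR|$ over all 3SS schemes for $\cS$.
\end{definition}

A scheme for $\cS$ also serves each subset of $\cS$, so $\rho$ is monotone. Renaming the values of a secret, or permuting the parties along with their shares, leaves $\rho$ unchanged.

\section{A Counting Lower Bound}\label{sec:lb}
The secrets in this section need not be binary.

\begin{definition}
Let $\cU$ be the set of values that $x_1$ takes on $\cS$. For $u\in\cU$, the \emph{slice} $\cS_u$ is $\{\vx\in\cS:x_1=u\}$. Let $p_u$ be the largest number of points of $\cS_u$ that differ only in $x_2$, and $q_u$ the largest number that differ only in $x_3$; both are at least $1$. Put $p=\max_u p_u$ and $q=\max_u q_u$.

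The domain is \emph{linked} if any two slices have a value of $x_2$ in common and also a value of $x_3$ in common.
\end{definition}

\begin{theorem}\label{thm:count}
Every 3SS scheme for a linked domain satisfies
\begin{equation}\label{eq:count}
|\cR|\;\geq\;\sum_{u\in\cU}\max(p_u\,q,\;p\,q_u).
\end{equation}
\end{theorem}

\begin{proof}
We look at the table that $\party{1}$ uses for decoding. Its rows are the values of $W_{12}$, and its columns the values of $W_{31}$, that have positive probability for some input. Say there are $s$ rows and $t$ columns. Let $V_u$ be the set of cells $(W_{12},W_{31})$ that have positive probability for an input in $\cS_u$; by privacy, it does not matter which input. Each value of $R$ produces one cell, and by correctness the sets $V_u$ are disjoint. Hence
\begin{equation}\label{eq:pack}
|V_u|\leq|\cR|,\qquad \sum_{u\in\cU}|V_u|\leq st.
\end{equation}

\begin{claim}\label{cl:same}
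The distribution of $W_{12}$ is the same for all inputs, and so is that of $W_{31}$.
\end{claim}
Since $\party{1}$ sees $W_{12}$, its distribution is constant on each slice. Since $\party{2}$ also sees it, and any two slices have a value of $x_2$ in common, it is the same on all slices. For $W_{31}$, use $\party{3}$ in place of $\party{2}$.

\begin{claim}\label{cl:degree}
$V_u$ has at least $q_u$ cells in every row and at least $p_u$ cells in every column.
\end{claim}
Fix a row $a$ and $q_u$ inputs in $\cS_u$ that differ only in $x_3$. The view $(W_{12},W_{23})$ of $\party{2}$ has the same support for all these inputs. By Claim~\ref{cl:same}, this support contains a pair $(a,b)$. So each of these inputs yields, with positive probability, a share triple $(a,b,c)$ with this $a$ and this $b$, and then $(a,c)\in V_u$. Different inputs give different $c$, because $\party{3}$ recovers $x_3$ from $(b,c)$. Exchanging $\party{2}$ and $\party{3}$ gives the statement for columns.

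\smallskip
By Claim~\ref{cl:degree},
\begin{equation}\label{eq:degree}
|V_u|\geq q_u s,\qquad |V_u|\geq p_u t .
\end{equation}
In particular, $|\cR|\geq qs$ and $|\cR|\geq pt$. Multiplying a row bound by a column bound, in both possible ways, gives
\[
|\cR|\,|V_u|\;\geq\; st\,\max(p_u\,q,\;p\,q_u).
\]
Sum over $u$ and use $\sum_u|V_u|\leq st$.
\end{proof}

\begin{example}
The domain $\{010,000,100,101\}$ has the longest proof in~\cite{ARNPP}. Here Claim~\ref{cl:degree} says that every column has two cells that decode to $0$, and every row has two that decode to $1$. Thus $2t+2s\leq st$, which forces $t\geq4$ or $s\geq4$. One of $V_0,V_1$ therefore has at least $8$ cells, and $\rho\geq3$.
\end{example}

\section{The Characterization for Binary Secrets}\label{sec:binary}
We write points of $\{0,1\}^3$ as strings $x_1x_2x_3$. A \emph{geodesic} in $\cS$ is a sequence of points of $\cS$ in which each step flips one coordinate and no coordinate is flipped twice. Let $\ell(\cS)\in\{0,1,2,3\}$ be the largest number of steps of a geodesic in $\cS$. We say that $\cS$ \emph{lies in a face} if some coordinate is constant on it.

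\begin{theorem}[Anilkumar et al.~\cite{ARNPP}, restated]\label{thm:main}
For every non-empty $\cS\subseteq\{0,1\}^3$, the value of $\rho(\cS)$ is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{|c|l|c|c|}
\hline
$\ell(\cS)$ & Further condition & $\rho(\cS)$ & Families in \cite{ARNPP}\\ \hline\hline
$0$ & $|\cS|\leq2$   & $0$      & 1--3\\
$0$ & $|\cS|\geq3$   & $1$      & 7--8\\
$1$ & none           & $1$      & 4--6\\
$2$ & in a face      & $2$      & 9--10\\
$2$ & not in a face  & $\log 6$ & 11--13\\
$3$ & none           & $3$      & 14--21\\ \hline
\end{tabular}
\end{center}
\end{theorem}
The last column is for comparison only and plays no part in the proof.

\subsection{The Schemes}
The schemes are those of~\cite[Table~I]{ARNPP}, grouped into two constructions. The idea behind the second goes back to the {\tt AND} protocol of Feige, Kilian and Naor~\cite{FKN}; see also~\cite{DPP}.

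\smallskip\noindent{\bf Pads.}
This scheme works for any $\cS\subseteq\{0,1\}^3$. Start with empty shares, and for each $i$ follow the first rule that applies.
\begin{itemize}
\item If $x_i$ is constant on $\cS$, do nothing.
\item If $x_i=x_j$ throughout $\cS$ for some $j\neq i$, append $x_i$ to the share common to $\party{i}$ and $\party{j}$.
\item Otherwise \emph{pad} $x_i$: draw a fresh uniform bit $K_i$, append $K_i$ to one share of $\party{i}$, and append $K_i\oplus x_i$ to the other.
\end{itemize}
Correctness is immediate. An unpadded bit is seen only by parties whose own secret it equals. Of the bits $K_i$ and $K_i\oplus x_i$, a party other than $\party{i}$ sees just one, which is uniform and independent of the rest of its view. So the scheme is private. It uses one random bit for each padded coordinate.

\smallskip\noindent{\bf Permutations.}
This scheme works for
\[\cT=\{111,100,010,001,000\}.\]
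Let $(\alpha,\beta,\gamma)$ be a uniformly random ordering of three symbols. For the five inputs, in the order listed, let $(W_{12},W_{23},W_{31})$ be
\[
(\alpha,\alpha,\alpha),\ (\alpha,\beta,\alpha),\ (\alpha,\alpha,\beta),\ (\beta,\alpha,\alpha),\ (\alpha,\beta,\gamma).
\]
Party $\party{i}$ sees a uniform pair of equal symbols if $x_i=1$, and a uniform pair of unequal symbols if $x_i=0$. This gives correctness and privacy with $|\cR|=6$. On $\cT\setminus\{000\}$ the symbol $\gamma$ is never used, so the same construction works there with two symbols and $|\cR|=2$.

\subsection{Matching the Bounds}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Negating and permuting coordinates preserves $\rho$ and the conditions in the table, and carries any geodesic to any other with the same number of steps. We use this freedom to normalize $\cS$.

\smallskip\noindent{\bf Case $\ell=3$.}
We may assume $\cS\supseteq\{010,000,100,101\}$. The points $000$ and $100$ show that $\cS$ is linked. Since $p_0=q_1=2$, Theorem~\ref{thm:count} gives $|\cR|\geq4+4$. The pad scheme uses at most three bits.

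\smallskip\noindent{\bf Case $\ell=2$.}
We may assume $\cS\supseteq\{010,000,001\}$. Then $p_0=q_0=2$, and $\cS$ is linked because $x_2$ and $x_3$ each take both values on $\cS_0$. If $\cS$ lies in a face, that face is $x_1=0$. Theorem~\ref{thm:count} then gives $|\cR|\geq4$, and the pad scheme uses two bits.

Otherwise there is a second slice, and Theorem~\ref{thm:count} gives $|\cR|\geq4+2$. Neither $110$ nor $101$ is in $\cS$, since each would extend the geodesic $(010,000,001)$. So $100$ or $111$ is in $\cS$. This excludes $011$, which would complete the geodesic $(100,000,001,011)$ or $(000,001,011,111)$. Hence $\cS\subseteq\cT$, and the permutation scheme attains $|\cR|=6$.

\smallskip\noindent{\bf Case $\ell=1$.}
We may assume $\cS\supseteq\{000,001\}$. This two-point subset has a single slice, with $q_0=2$, so applying Theorem~\ref{thm:count} to it gives $|\cR|\geq2$. Each of $100,010,101,011$ would extend the geodesic $(000,001)$. Thus $x_1=x_2$ throughout $\cS$, and the pad scheme uses one bit.

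\smallskip\noindent{\bf Case $\ell=0$.}
No two points of $\cS$ are adjacent in the cube. If $|\cS|\leq2$, we may assume that $\cS$ is $\{000\}$, $\{000,011\}$ or $\{000,111\}$, and the pad scheme uses no randomness.

Let $|\cS|\geq3$. Two non-adjacent points of opposite parity are antipodal, and any third point is adjacent to one of them. So all points of $\cS$ have the same parity. Pick three of them, and negate coordinates so that the fourth point of their parity class becomes $111$. Then
\[\{100,010,001\}\subseteq\cS\subseteq\cT\setminus\{000\}.\]
The domain is linked, since $100$ agrees with $001$ in $x_2$ and with $010$ in $x_3$. Theorem~\ref{thm:count} gives $|\cR|\geq1+1$, and the two-symbol permutation scheme attains this.
\end{proof}

\section{Discussion}\label{sec:discussion}
Sharing $n$ triples at once corresponds to the domain $\cS^n$, whose $i$-th secret is the list of the $n$ $i$-th coordinates. It is shown in~\cite{ARNPP} that $\rho(\cS^n)=n\rho(\cS)$ outside families 13 and~14, and these two families are left open. The counting bound recovers that result and also settles family~13, represented by $\{000,001,010,111\}$.

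\begin{corollary}\label{cor:product}
Let $\cS\subseteq\{0,1\}^3$ be non-empty, with $\ell(\cS)\leq2$ or $|\cS|\geq5$. Then $\rho(\cS^n)=n\rho(\cS)$ for all $n\geq1$.
\end{corollary}
\begin{proof}
Independent repetition gives $\rho(\cS^n)\leq n\rho(\cS)$. For the converse we may assume $\rho(\cS)>0$. The right side of~\eqref{eq:count} is at least each of
\begin{equation}\label{eq:mult}
p\sum_u q_u\qquad\text{and}\qquad q\sum_u p_u.
\end{equation}
The slices of an $n$-th power are products of slices. So the power of a linked domain is linked, $p_{(u_1,\dots,u_n)}=\prod_k p_{u_k}$, and $q_{(u_1,\dots,u_n)}=\prod_k q_{u_k}$. Both quantities in~\eqref{eq:mult} are therefore raised to the $n$-th power. It remains to check that one of them reaches $2^{\rho(\cS)}$ for the set to which we applied Theorem~\ref{thm:count}.

For $\ell=0$, $\ell=1$ and the two parts of $\ell=2$, the first quantity is at least $1\cdot(1+1)$, $1\cdot2$, $2\cdot2$ and $2\cdot(2+1)$, as required. For $\ell=3$, we have $p_0=q_1=2$, and $\cS$ has a fifth point besides $010,000,100,101$. If it is $001$ or $011$, then $q_0=2$. If it is $110$ or $111$, then $p_1=2$. Either way, one of the quantities is $8$.
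\end{proof}

The only binary domains not covered consist of exactly the four points of a three-step geodesic (family~14). For them, both quantities in~\eqref{eq:mult} equal $6$, so $\log 6\leq\frac1n\rho(\cS^n)\leq3$. We do not know the limit as $n\to\infty$.

\appendix[Entropy Bounds]
The information-theoretic argument of~\cite{ARNPP} has two features that go beyond the characterization: it bounds $H(R)$, and it applies to all finite domains, linked or not. We show that neither is lost.

Write $(A,B,C)=(W_{12},W_{23},W_{31})$. For any random input $\vX\in\cS$ independent of $R$,
\begin{align}
H(C|A,X_1)&\geq H(C|A,B,X_1,X_2)\notag\\
&\geq H(X_3|A,B,X_1,X_2)\notag\\
&=H(X_3|X_1,X_2).\label{eq:entdeg}
\end{align}
The second step is correctness for $\party{3}$, and the third is privacy against $\party{2}$. This is the entropy form of Claim~\ref{cl:degree}.

\begin{proposition}
For a linked domain, \eqref{eq:count} holds with $2^{H(R)}$ in place of $|\cR|$. Hence Theorem~\ref{thm:main} and Corollary~\ref{cor:product} remain true if the cost of a scheme is taken to be $H(R)$.
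\end{proposition}
\begin{proof}
By Claim~\ref{cl:same}, $s=2^{H(A)}$ and $t=2^{H(C)}$ do not depend on the input. Let $v_u$ be the value of $2^{H(A,C)}$ for a fixed input in $\cS_u$, so that $v_u\leq2^{H(R)}$. Take $\vX$ uniform on $q_u$ points of $\cS_u$ that differ only in $x_3$. Then \eqref{eq:entdeg} gives $v_u\geq q_us$. Symmetrically, $v_u\geq p_ut$. Next, let $Z=\sum_u v_u$, and take any $\vX$ with $\Pr[X_1=u]=v_u/Z$. Since $(A,C)$ determines $X_1$,
\[
\log st\geq H(A,C)=H(X_1)+\sum_u\frac{v_u}{Z}\log v_u=\log Z.
\]
Thus \eqref{eq:pack} and \eqref{eq:degree} hold with $v_u$ and $2^{H(R)}$ in place of $|V_u|$ and $|\cR|$, and the proof of Theorem~\ref{thm:count} ends as before. The upper bounds carry over because $H(R)\leq\log|\cR|$.
\end{proof}

Finally, we derive the general bound of~\cite{ARNPP} without the secure data processing inequality. The \emph{residual information} $RI(X;Y)$ is the minimum of $I(X;Y|Q)$ over all $Q$ that are both a function of $X$ and a function of $Y$~\cite{WW08}.

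\begin{proposition}[{\cite[Theorem~2]{ARNPP}}]
Let $\cS$ be any finite domain and $m\in\{1,2\}$. Let $\vX,\vX',\vX''$ be random elements of $\cS$ such that $X_m'$ is distributed as $X_m$, and $X_1''$ as $X_1$. Every 3SS scheme for $\cS$ satisfies
\begin{align*}
H(R)\geq{}& H(X_1',X_2'|X_3')+RI(X_m';X_3')\\
&+H(X_1'',X_3''|X_2'')+RI(X_1'';X_2'')-H(X_1).
\end{align*}
\end{proposition}
\begin{proof}
Run the scheme on $\vX$. Let $Q$ be the conditional distribution of $A$ given $\vX$, regarded as a random variable. By privacy, $Q$ is a function of $X_1$ and a function of $X_2$. Given $Q$, the share $A$ is independent of $\vX$. Hence
\begin{align*}
H(X_1|A)\geq H(X_1|Q)&=H(X_1|X_2)+I(X_1;X_2|Q)\\
&\geq H(X_1|X_2)+RI(X_1;X_2).
\end{align*}
By correctness, $H(C|A)=H(X_1|A)+H(C|A,X_1)$. Adding \eqref{eq:entdeg} therefore gives the case $(i,j,k)=(1,2,3)$ of
\begin{equation}\label{eq:cond}
H(W_{ik}|W_{ij})\geq H(X_i,X_k|X_j)+RI(X_i;X_j),
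\end{equation}
where $W_{ji}=W_{ij}$. The other orderings follow by symmetry.

The rest is as in~\cite{ARNPP}. By privacy and correctness for $\party{1}$,
\begin{align*}
H(R)&\geq H(A,C|\vX)=H(A,C)-H(X_1)\\
&\geq H(W_{12}|W_{m3})+H(W_{13}|W_{12})-H(X_1).
\end{align*}
The first term involves only the view of $\party{m}$, so it is unchanged if $\vX$ is replaced by $\vX'$. The second involves only the view of $\party{1}$, so it is unchanged if $\vX$ is replaced by $\vX''$. Apply \eqref{eq:cond} to each.
\end{proof}

\end{document}
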